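# A Short Proof of the Oracle Property for Collusion Detection in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Liu and Zhang (2021) detect colluding crowd workers by maximizing a pairwise profile likelihood with an adaptive LASSO penalty. Their main theorem is an oracle property: the estimator finds the non-colluding pairs with probability tending to one, and its other coordinates are asymptotically normal. We prove this theorem, including the existence of the estimator, from one explicit slope and one application of the implicit function theorem. No preliminary consistency theorem or uniform expansion of the likelihood is needed. The original proof uses a nonsingular Hessian, although the original statement does not assume one. We use a weaker rank condition and show by an example that it cannot be omitted. Short proofs of the three companion theorems are included.

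**Keywords:** adaptive LASSO, collusion, crowdsourcing, implicit function theorem, oracle property

## 1. Introduction

Labels collected from a crowd are usually aggregated as if the workers were independent. When workers share answers, one opinion is counted several times. Song et al. (2021) address this with PROCAP, a method that gives each pair of workers a collusion probability and shrinks these probabilities toward zero. Its central guarantee is the oracle property, their Theorem 3.

Their proof follows Fan and Li (2001) and has three stages. A uniform quadratic expansion on a shrinking sphere produces a root-$T$ consistent local maximizer, where $T$ is the number of tasks. An expansion of the score shows that this maximizer is sparse. A further expansion gives its limit law. The boundary of the parameter space is handled by extending the model to negative collusion probabilities.

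In this study, we replace these stages by two deterministic observations.

1. The objective is decreasing in a pair's collusion probability whenever the pair's observed agreement rate is below an explicit threshold.
2. Once the probabilities of the non-colluding pairs are set to zero, the local maximizer is a fixed smooth function of the observed frequencies and the penalty coefficients.

Existence, uniqueness, the rate and the limit law then follow together from the central limit theorem for frequencies. The complete argument is Appendix A.2, which uses none of the other results.

One hypothesis needs attention. Song et al. assume identifiability, and their proof then treats the limiting Hessian as negative definite. This does not follow, and under identifiability alone the promised estimator need not exist (Proposition 5). We therefore make a rank condition explicit. It is strictly weaker than the one their proof uses. In particular, it holds typically in the one-coin model, where their Hessian is always singular.

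Sections 2 and 3 recall the model and the estimator. Section 4 states the results, Section 5 compares the argument with earlier ones, and Section 6 concludes. The proofs are in the appendices.

## 2. Setup

A fixed set of workers labels $T$ tasks with labels from $\{1,\dots,C\}$, where $C\ge2$. As in the asymptotic theory of Song et al., every worker labels every task, and the tasks are independent and identically distributed. Let $\mathcal P$ be the set of worker pairs $e=(i,j)$ with $i<j$.

All limits are taken as $T\to\infty$, and *w.h.p.* means with probability tending to one. An estimator $\hat\theta$ of the true parameter $\theta^*$ is *root-$T$ consistent* if $\hat\theta-\theta^*=O_p(T^{-1/2})$. It is a *root-$T$ consistent local maximizer* of an objective if, in addition, it is w.h.p. a local maximizer at which the objective is finite. Norms are Euclidean.

## 3. Collusion Detection

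### 3.1 The Baseline Models

The true label of a task is $y$ with probability $m_y$. Given $y$, an independent worker $i$ reports $l$ with probability $[a_i]_{y,l}$ (Dawid and Skene, 1979). We take $m$ and the matrices $a_i$ to be twice continuously differentiable functions of a vector $\eta\in\mathcal E$ of free parameters. This covers all four Dawid–Skene variants of Song et al., and it allows some parameters to be known. Two independent workers report $(l,l')$, and agree, with respective probabilities

$$q_e^{l,l'}(\eta)=\sum_y m_y[a_i]_{y,l}[a_j]_{y,l'},\qquad s_e(\eta)=\sum_l q_e^{l,l}(\eta).$$

### 3.2 Penalized Pairwise Profile Likelihood Estimation

On each task, pair $e$ colludes with probability $H_e$ and then reports a common label. Otherwise it follows the baseline model. The parameter $\theta=(\eta,H)$ ranges over a set $\Theta\subset\mathcal E\times[0,1]^{\mathcal P}$.

The profile likelihood sorts the answers of a pair into one agreement cell and one cell for each disagreement $l\ne l'$. These cells have probabilities

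$$s_e(\eta)+\{1-s_e(\eta)\}H_e\qquad\text{and}\qquad(1-H_e)\,q_e^{l,l'}(\eta).\tag{1}$$

Stack the probabilities of all cells of all pairs into a vector $p(\theta)=(p_k(\theta))_k$. Let $\hat p$ be the corresponding vector of observed relative frequencies, and let $\hat s_e$ be its entry for the agreement cell of $e$. Each pair contributes total mass one, so

$$\sum_kp_k(\theta)=\sum_k\hat p_k=|\mathcal P|.\tag{2}$$

In this notation, the pairwise profile log-likelihood and the PROCAP objective are

$$\bar\ell_p(\theta)=T\sum_k\hat p_k\log p_k(\theta),\qquad \bar f(\theta)=\bar\ell_p(\theta)-T\sum_{e}\beta_eH_e.\tag{3}$$

Here $\beta_e=\lambda_Tw_e\in[0,\infty]$ is the tuning parameter times a weight, and it may depend on the data. We set $0\log0=\infty\cdot0=0$, so an infinite weight forces $H_e=0$. The information criterion is

$$\mathrm{BIC}_\theta=-2\bar\ell_p(\theta)+|\mathcal P_1(\theta)|\log T,\qquad \mathcal P_1(\theta)=\{e:H_e>0\}.$$

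## 4. Asymptotic Properties

We keep the regularity conditions of Song et al. The model (1) holds at $\theta^*$, the entries of $m^*$ and $a_i^*$ lie in $(0,1)$, and $H_e^*\in[0,1)$. Near $\theta^*$, the only constraints on $\theta$ are $H_e\ge0$.

It follows that $p^*=p(\theta^*)$ has positive entries. Since $\hat p$ is an average of independent copies of a zero-one vector with mean $p^*$, the central limit theorem gives

$$\sqrt T(\hat p-p^*)\xrightarrow{d}N(0,V),\tag{4}$$

where $V$ is the covariance matrix of that vector. Different pairs may be dependent within a task.

Let $\mathcal P_1^*=\mathcal P_1(\theta^*)$ and $\mathcal P_0^*=\mathcal P\setminus\mathcal P_1^*$. Write $\theta=(\theta_0,\theta_c)$, where $\theta_0=(H_e)_{e\in\mathcal P_0^*}$ and $\theta_c$ holds the remaining coordinates. Put

$$g_T^0=\min_{e\in\mathcal P_0^*}\beta_e,\qquad g_T^1=\max_{e\in\mathcal P_1^*}\beta_e,$$

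with $\min\emptyset=\infty$ and $\max\emptyset=0$. For random weights, limits of these quantities are in probability.

Let $J$ be the Jacobian of $p$ at $\theta^*$, let $J_c$ consist of its columns for $\theta_c$, and let $D=\operatorname{diag}(p^*)$. Each theorem uses some of the following conditions.

- **(I)** $\Theta$ is compact, and $p(\theta)=p^*$ only for $\theta=\theta^*$.
- **(R)** $J_c$ has full column rank.
- **(R+)** $Jv\ne0$ for every nonzero $v=(v_0,v_c)$ with $v_0\ge0$.

Condition (I) is the standing assumption of Song et al. The Hessian that they take to be negative definite in their Appendices C.1 and C.2 is $-J^\top D^{-1}J$. Their proofs thus use full column rank of $J$. This implies (R+), which in turn implies (R).

The theorems are numbered as in their paper.

**Theorem 1 (Consistency without penalty)** *Under (I) and (R+), every global maximizer of $\bar\ell_p$ is root-$T$ consistent.*

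**Theorem 2 (Consistency with penalty)** *Assume (I), (R+) and $\sqrt Tg_T^1\to0$. Then $\bar f$ has a global maximizer, and every global maximizer is root-$T$ consistent.*

Let $\tilde H$ be the unpenalized estimate and let $\gamma>0$. When Theorem 1 applies, the adaptive weights $w_e=\tilde H_e^{-\gamma}$ meet the penalty conditions of the next theorem if $T^{1/2}\lambda_T\to0$ and $T^{(1+\gamma)/2}\lambda_T\to\infty$.

**Theorem 3 (Oracle property)** *Assume (R), $\sqrt Tg_T^1\to0$ and $\sqrt Tg_T^0\to\infty$. Then $\bar f$ has a root-$T$ consistent local maximizer, and any two coincide w.h.p. Every such maximizer $\hat\theta$ satisfies:*

*(a) Selection consistency: w.h.p., $\hat\theta_0=0$ and $\mathcal P_1(\hat\theta)=\mathcal P_1^*$.*

*(b) Asymptotic normality: $\sqrt T(\hat\theta_c-\theta_c^*)\xrightarrow{d}N(0,\Sigma_c)$, where*

$$\Sigma_c=GVG^\top,\qquad G=(J_c^\top D^{-1}J_c)^{-1}J_c^\top D^{-1}.$$

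This is the main theorem. Under (I) and (R+), it applies in particular to the global maximizer. It also corrects the covariance: Appendix C.3 of Song et al. identifies $\Sigma_c$ with a block of the Hessian, whereas $\Sigma_c$ has the sandwich form usual for composite likelihoods (Varin et al., 2011).

**Theorem 4 (BIC selection consistency)** *Assume (I) and the hypotheses of Theorem 3, and let $\hat\theta$ be as in that theorem. Then w.h.p.*

$$\inf\{\mathrm{BIC}_\theta:\theta\in\Theta,\ \mathcal P_1(\theta)\ne\mathcal P_1^*\}>\mathrm{BIC}_{\hat\theta}.$$

The infimum includes the estimate from every tuning parameter that underfits or overfits, so the original conclusion follows.

The last result explains the rank conditions and is not used in proving the theorems. It concerns the one-coin model, in which $C=2$, worker $i$ is correct with probability $a_i$, and $m_1$ and all $a_i$ are unknown.

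**Proposition 5 (Role of the rank condition)** *In the one-coin model:*

*(a) $J$ never has full column rank. Suppose that $m_1^*>1/2$ and that some three workers have distinct accuracies. Then (R) holds if and only if $a_i^*+a_j^*\ne1$ for some $(i,j)\in\mathcal P_0^*$, and (R+) holds if and only if $a_i^*+a_j^*-1$ takes both signs on $\mathcal P_0^*$.*

*(b) There is an instance that satisfies the regularity conditions, (I) and both penalty conditions, in which $\bar f$ has no root-$T$ consistent local maximizer.*

## 5. Related Work

The three-stage proof of oracle properties is due to Fan and Li (2001). Zou (2006) introduced the adaptive LASSO. He obtained its limit law from the convergence of a rescaled objective, and its sparsity from a separate argument with the optimality conditions. Wong et al. (2016) treated parameters on a boundary. Yoshida and Yoshida (2022, 2023) developed a general theory for boundary and non-identifiable problems through the convergence of random fields. Their 2023 paper already asks for nondegeneracy only in the coordinates that are not shrunk to zero, as (R) does. These theories cover many models that ours does not. Wang and Leng (2007) proved consistency of BIC tuning by separating underfitted and overfitted models, and Song et al. follow them.

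Our proof borrows two ideas. The first is to solve the problem on the true support and then check that the solution solves the full problem. This is the primal-dual witness of Wainwright (2009) and the biased oracle estimator of Bradic et al. (2011). On its own, it leaves the rate and limit law of the restricted solution to be established.

The second idea is to regard a multinomial estimator as a differentiable function of the frequencies. It comes from Birch (1964), and Cox (1984) derived it from the implicit function theorem. Fiacco (1976) used that theorem in the same way for perturbed optimization problems. The comparison of divergences in Appendix A.1 is also classical in the multinomial setting. The loss of the root-$T$ rate under singular information was studied in general by Rotnitzky et al. (2000).

What we add is the combination of these ideas for PROCAP. Treating the penalty coefficients as further arguments of the implicit function removes the separate existence, rate and normality arguments. The form (1) reduces the boundary check to the slope of a concave function of one variable. We know of no other proof written for this estimator, and of no shorter argument that yields Theorem 3.

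## 6. Conclusions and Future Work

The oracle property of PROCAP follows from a threshold on agreement rates, the implicit function theorem and the central limit theorem. The only nondegeneracy required is that of the model in which the non-colluding pairs are known.

Two questions remain. One is the limit law when (R) fails. The other is the case of a growing number of workers, for which this approach would need a quantitative implicit function theorem.

## Appendix A. Proof of Theorems 1–4

### A.1 Proof of Theorems 1 and 2

Theorem 1 is the case $\beta=0$ of Theorem 2. Put $K(\theta)=\sum_k\hat p_k\log\{\hat p_k/p_k(\theta)\}$, so that $\bar\ell_p=-TK$ up to a term free of $\theta$. The inequalities $\log z\le2(\sqrt z-1)$ and $\log z\le z-1$, together with (2), give

$$\tfrac14\|\hat p-p(\theta)\|^2\le\sum_k\Big(\sqrt{\hat p_k}-\sqrt{p_k(\theta)}\Big)^2\le K(\theta)\le\sum_k\frac{\{\hat p_k-p_k(\theta)\}^2}{p_k(\theta)},\tag{5}$$

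where the last bound is for positive $p(\theta)$. In particular, $K(\theta^*)=O_p(1/T)$.

Next, there is a constant $M$ with $\|\theta-\theta^*\|\le M\|p(\theta)-p^*\|$ on $\Theta$. If not, choose $\theta_n$ with $\|\theta_n-\theta^*\|>n\|p(\theta_n)-p^*\|$. By (I), $\theta_n\to\theta^*$. A limit point $v$ of the unit vectors $(\theta_n-\theta^*)/\|\theta_n-\theta^*\|$ then has $v_0\ge0$ and $Jv=0$, contrary to (R+).

A global maximizer $\hat\theta$ exists because $\bar f$ is upper semicontinuous on a compact set. Let $\Delta=\|\hat\theta-\theta^*\|$. From $\bar f(\hat\theta)\ge\bar f(\theta^*)$ we get $K(\hat\theta)\le K(\theta^*)+|\mathcal P|g_T^1\Delta$. Hence, by (4) and (5),

$$\Delta^2\le2M^2\{4K(\hat\theta)+\|\hat p-p^*\|^2\}\le O_p(1/T)+o_p(T^{-1/2})\,\Delta .$$

Therefore $\Delta=O_p(T^{-1/2})$. ∎

### A.2 Proof of Theorem 3

Fix a small box $\mathcal B$ around $\theta^*$, relatively open in $\Theta$, on which $p(\theta)$ is positive and $H_e>0$ for all $e\in\mathcal P_1^*$.

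*Step 1: the threshold.* By (1) and (3), the terms of $\bar f/T$ that involve $H_e$ are

$$(1-\hat s_e)\log(1-H_e)+\hat s_e\log\big[s_e(\eta)+\{1-s_e(\eta)\}H_e\big]-\beta_eH_e .$$

This is concave in $H_e$, and its slope at $H_e=0$ is $\hat s_e/s_e(\eta)-1-\beta_e$. Consider the relatively open set

$$U=\{\theta\in\mathcal B:\ \hat s_e/s_e(\eta)-1<\beta_e\ \text{ for all }e\in\mathcal P_0^*\}.$$

On $U$, the function $\bar f$ is strictly decreasing in each coordinate of $\theta_0$ (or drops at once to $-\infty$, if the weight is infinite). Consequently, for $\theta\in U$,

$$\theta\text{ locally maximizes }\bar f\iff\theta_0=0\text{ and }\theta_c\text{ locally maximizes }\bar f(0,\cdot).\tag{6}$$

Every root-$T$ consistent estimator lies in $U$ w.h.p. Indeed, for $e\in\mathcal P_0^*$, both $\hat s_e$ and $s_e(\hat\eta)$ equal $s_e(\eta^*)+O_p(T^{-1/2})$, while $\sqrt T\beta_e\to\infty$. With (6), this proves (a). Condition (R) has not been used so far.

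*Step 2: the implicit function.* For vectors $x$ and $b$, define the nonrandom function

$$F(\theta_c;x,b)=\sum_kx_k\log p_k(0,\theta_c)-b^\top\theta_c .$$

Then $\bar f(0,\theta_c)=TF(\theta_c;\hat p,b_T)$, where $b_T$ has entry $\beta_e$ at $H_e$ for $e\in\mathcal P_1^*$ and zeros at $\eta$. By assumption, $b_T=o_p(T^{-1/2})$.

By (2), the derivatives of $\sum_kp_k$ vanish. So at $(\theta_c^*;p^*,0)$, with $\nabla$ denoting differentiation in $\theta_c$,

$$\nabla F=\sum_k\nabla p_k=0,\qquad \nabla^2F=\sum_k\Big(\nabla^2p_k-\frac{\nabla p_k\nabla p_k^\top}{p_k^*}\Big)=-J_c^\top D^{-1}J_c,\qquad \partial_x\nabla F=J_c^\top D^{-1}.$$

The Hessian is negative definite by (R), so the implicit function theorem applies to the equation $\nabla F=0$. For $(x,b)$ near $(p^*,0)$, it gives a unique solution $\phi(x,b)$ in a fixed neighborhood of $\theta_c^*$. The map $\phi$ is continuously differentiable, with $\phi(p^*,0)=\theta_c^*$ and $\partial_x\phi(p^*,0)=G$. The Hessian stays negative definite nearby, so $\phi(x,b)$ locally maximizes $F(\cdot\,;x,b)$.

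Set $\hat\theta=(0,\phi(\hat p,b_T))$. This is defined w.h.p., and we define it arbitrarily otherwise. Differentiability of $\phi$ and (4) give

$$\sqrt T(\hat\theta_c-\theta_c^*)=G\sqrt T(\hat p-p^*)+o_p(1)\xrightarrow{d}N(0,GVG^\top).$$

Thus $\hat\theta$ satisfies (b) and is root-$T$ consistent. It therefore lies in $U$ w.h.p., and by (6) it locally maximizes $\bar f$.

Finally, by Step 1, any root-$T$ consistent local maximizer w.h.p. has $\theta_0=0$ and solves $\nabla F(\theta_c;\hat p,b_T)=0$ near $\theta_c^*$. Hence it equals $\hat\theta$ w.h.p. ∎

### A.3 Proof of Theorem 4

By (4) and the upper bound in (5), $TK(\hat\theta)=O_p(1)$. So w.h.p. we have $2TK(\hat\theta)+1<\log T$ and $\mathcal P_1(\hat\theta)=\mathcal P_1^*$. On this event, every $\theta$ with $\mathrm{BIC}_\theta\le\mathrm{BIC}_{\hat\theta}+1$ satisfies

$$2TK(\theta)+|\mathcal P_1(\theta)|\log T<(|\mathcal P_1^*|+1)\log T .$$

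Both terms on the left are nonnegative. Hence $|\mathcal P_1(\theta)|\le|\mathcal P_1^*|$ and, by the lower bound in (5),

$$\|p(\theta)-p^*\|\le\|\hat p-p^*\|+\sqrt{2(|\mathcal P_1^*|+1)(\log T)/T}.$$

The right side does not depend on $\theta$ and tends to zero in probability. By (I), the left side is bounded away from zero on the compact set where $H_e=0$ for some $e\in\mathcal P_1^*$. So w.h.p. all these $\theta$ have $\mathcal P_1(\theta)\supset\mathcal P_1^*$, and hence $\mathcal P_1(\theta)=\mathcal P_1^*$. The infimum in the theorem is then at least $\mathrm{BIC}_{\hat\theta}+1$. ∎

## Appendix B. Proof of Proposition 5

*Part (a).* Put $\mu=2m_1-1$ and $\xi_i=\operatorname{artanh}(2a_i-1)$. Substitution in (1) shows that the two disagreement cells of pair $(i,j)$ have probabilities $d_{ij}(1\pm r_{ij})/2$, where

$$r_{ij}=\mu\tanh(\xi_i-\xi_j),\qquad d_{ij}=\frac{(1-H_{ij})\cosh(\xi_i-\xi_j)}{\cosh(\xi_i-\xi_j)+\cosh(\xi_i+\xi_j)}.\tag{7}$$

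Let $v$ be the direction that fixes $\mu$, raises all $\xi_i$ at unit speed, and moves each $H_{ij}$ so that $d_{ij}$ is unchanged. Then $Jv=0$. The $H_{ij}$ entry of $v$ has the sign of $-(\xi_i^*+\xi_j^*)$, which is the sign of $1-a_i^*-a_j^*$.

Now suppose that $\mu^*>0$ and, after renumbering, $a_1^*>a_2^*>a_3^*$. The addition formula for $\tanh$ gives

$$\mu^2=\frac{r_{12}r_{23}r_{13}}{r_{12}+r_{23}-r_{13}} .$$

So $r=(r_{ij})$ determines $\mu>0$ and all differences $\xi_i-\xi_j$, and it does so smoothly near $r^*$. Hence $v$ spans the kernel of $J$. Condition (R) then says that $v_0\ne0$, and (R+) says that $v_0$ has entries of both signs.

*Part (b).* Take three workers and $m_1^*=0.7$. Workers 2 and 3 work independently, with accuracies $0.6$ and $0.4$. Worker 1 copies worker 2 with probability $0.2$, copies worker 3 with probability $0.1$, and otherwise works alone with accuracy $6/7$.

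Given that worker 1 does not copy worker 2, the two are independent given the true label, and worker 1 has accuracy $(0.04+0.6)/0.8=0.8$. The same holds with worker 3, since $(0.12+0.6)/0.9=0.8$. So (1) holds with

$$a^*=(0.8,\,0.6,\,0.4),\qquad(H_{12}^*,H_{13}^*,H_{23}^*)=(0.2,\,0.1,\,0).$$

Define $\Theta$ by $m_1\in[0.6,0.9]$, $a_i\in[0.1,0.9]$ and $H_e\in[0,1]$. Take $\beta_{12}=\beta_{13}=0$ and $\beta_{23}=1$, so that both penalty conditions hold.

Let $\tau=\xi_2+\xi_3$, so that $\tau^*=0$. By (7) and the proof of part (a), $d_{23}=(1-H_{23})\psi(r,\tau)$, where $\psi$ is smooth, even in $\tau$, and strictly decreasing in $|\tau|$. If $p(\theta)=p^*$, then $r=r^*$ and $d_{23}=\psi(r^*,0)$. This forces $\tau=H_{23}=0$, and then $\theta=\theta^*$. Thus (I) holds.

Suppose that a root-$T$ consistent local maximizer exists. By Step 1 of Appendix A.2, it has $H_{23}=0$ w.h.p. On that face, $(r,\tau,d_{12},d_{13})$ are smooth local coordinates, and

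$$\bar f/T=\Lambda_1(r)+\Lambda_2(\psi(r,\tau))+\text{terms in }d_{12},d_{13}.$$

Here $\Lambda_1$ is a sum of three binomial log-likelihoods and $\Lambda_2$ is a single one. W.h.p. they are strictly concave, with maxima at the empirical values $\hat r$ and $\hat d_{23}$.

Let $(r,\tau)$ be the coordinates of the local maximizer. Increasing $|\tau|$ lowers $\psi$, so local maximality requires $\psi(r,\tau)\le\hat d_{23}$, that is, $\Lambda_2'(\psi)\ge0$. Stationarity in $r$ gives

$$\Lambda_2'(\psi)\,\nabla_r\psi^\top(\hat r-r)=-\nabla\Lambda_1(r)^\top(\hat r-r),$$

and the right side is negative unless $r=\hat r$. In either case, $\nabla_r\psi^\top(\hat r-r)\le0$. Since $\tau$ and $\hat r-r$ are $O_p(T^{-1/2})$ and $\psi$ is even in $\tau$, Taylor's formula yields

$$\psi(\hat r,0)\le\psi(r,\tau)+O_p(1/T)\le\hat d_{23}+O_p(1/T).\tag{8}$$

On the other hand, (4) and the delta method show that $\sqrt T\{\psi(\hat r,0)-\hat d_{23}\}$ has a centered normal limit. Its variance is positive. To see this, consider a task on which all three workers agree, an event of positive probability. There the influence function of $\hat r$ is zero, while that of $\hat d_{23}$ is $-d_{23}^*\ne0$. A nondegenerate centered normal limit contradicts (8). ∎
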